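\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\nnorm}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Bistability of Strongly Convex Generalized Langevin Equations\\ with Arbitrarily Small Memory Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the dimension-free error bounds known for strongly damped generalized Langevin equations (GLEs) are false at small friction. Take any small memory kernel that is not exactly matched to the noise by the fluctuation-dissipation relation. We construct smooth, strongly convex potentials, with prescribed Hessian bounds, in which the GLE has two macroscopically distinct phases, each lasting for a time exponential in the dimension. For white noise this covers every small nonzero kernel, although the memoryless dynamics in the same potentials converges at a dimension-free rate. We also show that the prediction error has no dimension-free modulus of continuity in the kernel error. The proof builds, inside the potential, a cascade of heat pumps that amplifies the mismatch to order one. When matrix-valued kernels and anisotropic noise are allowed, the exact friction threshold for dimension-free stability is $\sqrt L-\sqrt m$, where $m$ and $L$ are the Hessian bounds.
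\end{abstract}

\tableofcontents

\section{Introduction}

The generalized Langevin equation (GLE) models a system whose friction depends on its past velocities. For a position $X_t\in\R^d$ and a velocity $V_t$, we consider
\begin{equation}\label{eq:gle}
dX_t=V_t\,dt,\qquad dV_t=\Big(-\gamma V_t-\nabla U(X_t)-\int_0^tK(t-s)V_s\,ds+\eta_t\Big)dt+\sqrt{2\gamma}\,dB_t .
\end{equation}
Here $\gamma>0$, $K$ is a scalar kernel, and $B$ is a standard Brownian motion. The coordinates of $\eta$ are independent centered stationary Gaussian processes, independent of $B$, with continuous covariance $J(|t-s|)$. The fluctuation-dissipation theorem (FDT) is the identity $K=J$. Given $0<m<L$, the potential belongs to the class $\mathcal C_d(m,L)$ of smooth functions on $\R^d$ whose derivatives of order at least two are bounded and which satisfy
\[
\nabla U(0)=0,\qquad m\,\mathrm{Id}\le\nabla^2U\le L\,\mathrm{Id}.
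\]
A mismatch $K\ne J$ arises in two standard situations.
\begin{itemize}
\item \emph{White noise.} Memory is kept in the friction but not in the forcing, so $J=0$.
\item \emph{Synchronized noise.} The true system obeys the FDT with kernel $J$. It is compared with a system that has the same noise and an estimated kernel $K$.
\end{itemize}

Lang and Lu \cite{LL} studied the first situation, in the more general form
\begin{equation}\label{eq:matrix}
dX_t=V_t\,dt,\qquad dV_t=\Big(-\gamma V_t-\nabla U(X_t)-\int_0^tK(t,s)V_s\,ds\Big)dt+\sigma\,dB_t,
\end{equation}
where $K(t,s)$ and $\sigma$ are matrices. Write $\Xi=(X,V)$, and let $\tilde\Xi$ solve \eqref{eq:matrix} with the same noise and a kernel $\tilde K$. For a suitable weight $h$ tending to zero, put $\nnorm K_h^2=\sup_t\int_0^t\|K(t,s)\|^2/h(t-s)\,ds$. If $\gamma^2\ge\frac43(L-m)$ and both kernels are small in this norm, \cite[Theorem 4.2]{LL} gives
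\begin{equation}\label{eq:LL}
\E|\Xi_t-\tilde\Xi_t|^2\le Ch(t)\,\E|\Xi_0-\tilde\Xi_0|^2+C\nnorm{K-\tilde K}_h^2\big(h(t)\,\E|\Xi_0|^2+\Tr\sigma\sigma^\top\big).
\end{equation}
The constant is independent of $d$ and of $U\in\mathcal C_d(m,L)$. Thus the kernel error controls the prediction error per coordinate, uniformly in time and dimension.

Without memory, Langevin dynamics converges at a dimension-free rate for every $\gamma>0$ \cite{CLW}. Lang and Lu therefore suggest that their friction condition may come from the coupling method, and they pose the extension of such estimates to underdamped GLEs as an open problem.

\subsection{Main contributions}

We prove that no dimension-free extension exists for this model. The obstruction concerns the law of the process, so it cannot be removed by a better coupling.

\begin{theorem}[Informal main result]
Fix $0<m<L$.
\begin{enumerate}
\item[(a)] Let $\gamma\le\varepsilon_0\sqrt L$, where $\varepsilon_0$ depends only on $L/m$ and is an absolute constant for $L\ge2m$. For \emph{every} pair of small kernels $K\ne J$ and every large $d$, there is $U\in\mathcal C_d(m,L)$ for which \eqref{eq:gle} is bistable: two solutions remain in sets at distance $c\sqrt d$ until time $e^{cd}$.
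\item[(b)] If moreover $J=0$, then along the segment from $0$ to $K$ there are kernel errors tending to zero that produce prediction errors of order one per coordinate, from identical initial data.
\item[(c)] For \eqref{eq:matrix}, dimension-free stability under small kernels holds when $\gamma>\sqrt L-\sqrt m$ and fails when $\gamma<\sqrt L-\sqrt m$.
\end{enumerate}
The precise statements are Theorems \ref{thm:bistable}, \ref{thm:jump} and \ref{thm:threshold}.
\end{theorem}

The friction range in (a) does not shrink as $K-J\to0$. For large $L/m$ it contains the value $\gamma=\sqrt m$, at which \cite{CLW} obtains the accelerated rate. By (c), its order $\sqrt L$ is optimal.

The mechanism is thermodynamic. Oscillators with frequencies $\nu_i$ and temperatures $T_i$, coupled through their product, act on a mode of frequency $\nu=\sum\pm\nu_i$ like a bath whose temperature $T'$ is given by $\nu/T'=\sum\pm\nu_i/T_i$. We use the resonance $1=3-1-1$. The frequency $3$ comes from three modes at unit temperature, and the other two modes have temperature $T$. Then $1/T'=3-2/T$, so a small deviation of $T$ from $1$ changes sign and doubles. We iterate this device along a tree. Each coordinate takes part in at most two stages, so the Hessian bound does not depend on the depth. Any mismatch $K\ne J$ starts the amplification, and a feedback on the final temperature produces two phases.

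\begin{remark}
These are worst-case statements over $\mathcal C_d(m,L)$. The potentials depend on the kernels, as do $c$ and the smallest admissible dimension, which we do not estimate. We make no claim about the case $K=J\neq0$ or about bounds whose constants depend on the dimension.
\end{remark}

\subsection{Related works}

\paragraph{Kernel estimation and error analysis}
Guarantees for learning $K$ from trajectory data are given in \cite{LL2}. The estimate \eqref{eq:LL}, which converts kernel error into prediction error, is the closest earlier result and the source of our question.

\paragraph{Langevin equations}
Hypocoercivity gives dimension-free convergence at equilibrium for every friction \cite{Vil,GM,CLW}, and it also applies to Markovian GLEs that satisfy the FDT \cite{OP}. Convergence to nonequilibrium steady states is studied in \cite{IOS,Mon2,HKMR}. Sharp conditions for synchronous contraction without memory are in \cite[Proposition 4]{Mon}, and are an instance of the circle criterion \cite{Zam}. The positive half of (c) is a short consequence of that known contraction. Loss of contraction does not by itself slow the convergence of the law, as the equilibrium case shows.

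\paragraph{Slow mixing in convex potentials}
Discrete momentum methods can have attracting cycles on strongly convex objectives \cite{LRP}, and such cycles give mixing lower bounds for splitting schemes \cite{BR}. In \cite{CCSW}, overdamped dynamics is trapped for a long time by a drift error that is small in $L^p$ of the target but large on a rare set. Our dynamics is in continuous time, and the perturbation is a prescribed linear operator of arbitrarily small norm. We share with \cite{CCSW} the use of concentration to keep a process in a region where its drift is simple.

\paragraph{Heat baths and heat pumps}
It is classical that many weakly coupled subsystems act as a linear bath \cite{Zwa,Mak}. Multi-wave resonance is the working principle of absorption refrigerators; see \cite{NDRS} for an oscillator model and \cite{Cor} for multi-stage quantum machines. Heat pumping in oscillator networks appears in \cite{EZ}. The negative half of (c) is a noise-driven version of jump resonance \cite{FM}.

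\paragraph{Positioning}
We know of no earlier result in which an arbitrary prescribed mismatch between memory and noise causes metastability in a strongly convex potential. The new ingredients are an expanding map on pairs of response and covariance functions, a proof that every mismatch excites its unstable direction, and a time-uniform realization of its iterates with a fixed Hessian bound.

\paragraph{Notations}
We write $(f*g)(t)=\int_0^tf(t-s)g(s)\,ds$, $\hat f(\lambda)=\int_0^\infty e^{-\lambda t}f(t)\,dt$ and $\F f(\omega)=\int_\R e^{-i\omega t}f(t)\,dt$. Covariances are even functions on $\R$. For a process $Y$ we put $[Y]_p=\limsup_{t\to\infty}(\E|Y_t|^p)^{1/p}$. If $Y$ is bounded in $L^p$, then $[f*Y]_p\le\|f\|_1[Y]_p$. The constants in $\lesssim$ and $\asymp$ depend only on $L/m$. Constants called $c$ or $C$ may also depend on $\gamma,K,J$.

\paragraph{Outline}
Section \ref{sec:prelim} treats linear oscillators with memory. Section \ref{sec:amp} constructs the amplifier. Section \ref{sec:small} proves (a) and (b), and Section \ref{sec:threshold} proves (c).

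\section{Preliminary on linear oscillators with memory}\label{sec:prelim}

Sections \ref{sec:prelim}--\ref{sec:small} use the following assumption, with $\varepsilon_0$ sufficiently small.

\begin{assumption}\label{asmp}
We have $K\ne J$ in $L^1(\R_+)$, and
\[
0<\gamma\le\varepsilon_0\sqrt L,\qquad \int_0^\infty\big((1+\gamma t)|K(t)|+|J(t)|\big)\,dt\le\varepsilon_0\gamma .
\]
\end{assumption}

We may replace $m$ by $\max(m,L/2)$, which is why $\varepsilon_0$ is absolute for $L\ge2m$. The assumption is invariant under rescaling time and space, so we also take $m+L=2$. Fix a compact interval $I\subset(m,L)$ with $1$ in its interior. Put
\[
\varepsilon=\max\{\gamma,(\|K\|_1+\|J\|_1)/\gamma\},\qquad w(t)=\min\{1,\sqrt{\gamma|t|}\}.
\]
The symbol $o(1)$ refers to $\varepsilon\to0$, uniformly over the kernels.

\subsection{Response and covariance}

A \emph{channel} is a real pair $(R,\Gamma)\in L^1(\R_+)\times L^1(\R)$ with $\Gamma$ even, with norm $\|R\|_1+\|\Gamma\|_1$. It records the response of an observable to a force, and its covariance. The product of two independent observables corresponds to the product of bounded channels
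\[
(R_1,\Gamma_1)(R_2,\Gamma_2)=(R_1\Gamma_2+\Gamma_1R_2,\ \Gamma_1\Gamma_2).
\]
A channel that acts on an oscillator is called a \emph{bath} and is written $b=(\chi,D)$.

We first fix reference baths that do not depend on $\gamma,K,J$. Take a small $a>0$, and put $\nu_1=\nu_2=1-a$ and $\nu_3=1+2a$. Let $\varphi_i\ge0$ be smooth narrow bumps around $\nu_i^2$, supported in $I$, and set
\[
Q_i(t)=\int\varphi_i(\kappa)\,\kappa^{-1}\cos(\sqrt\kappa\,t)\,d\kappa,\qquad Q=Q_1Q_2Q_3 .
\]
The function $Q$ is Schwartz, and $\F Q\ge0$ is supported near $\pm3$, $\pm(1+2a)$ and $\pm(1-4a)$. We choose the bumps so that $\F Q(1)=0$ and $\F Q(3)=24$. Define
\[
\beta_T=(\sin t,\,T\cos t)^2(-Q',Q)=\big(T\sin(2t)\,Q-T^2\cos^2(t)\,Q',\ T^2\cos^2(t)\,Q\big).
\]
Then $\beta_1=(-D_0',D_0)$, where $D_0=\cos^2(t)\,Q$ is positive definite. Let
\[
\mathcal P=\{b:\ \|b-s\beta_1\|<1/24\text{ for some }s\in[0,1]\}.
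\]
This set is open, bounded and convex, and it contains $0$.

An oscillator of stiffness $\kappa\in I$, coupled to $b\in\mathcal P$ with strength $\sqrt\gamma$, has the channel $(R,\Gamma)$ defined by
\begin{equation}\label{eq:channel}
\hat R=\frac1p,\quad p(\lambda)=\lambda^2+\lambda(\gamma+\hat K(\lambda))+\kappa-\gamma\hat\chi(\lambda),\qquad
\F\Gamma(\omega)=\frac{2\gamma+\F J(\omega)+\gamma\F D(\omega)}{|p(i\omega)|^2}.
\end{equation}

\begin{lemma}\label{lem:linear}
Let $\nu=\sqrt\kappa$. For small $\varepsilon$, the functions $R,R',R'',\Gamma$ are bounded and integrable, and $(R,\Gamma)$ depends smoothly on $(\kappa,b)$ in $L^1\cap L^\infty$. Moreover:
\begin{enumerate}
\item[(i)] $\gamma\|R\|_2^2\asymp1$, $|\Gamma(0)|\lesssim1$, and $|R(t)-\nu^{-1}\sin\nu t|+|\Gamma(t)-\Gamma(0)\cos\nu t|\lesssim w(t)$.
\item[(ii)] The first two derivatives of $b\mapsto\Gamma(0)$ have norm $\lesssim1$. The derivative $(\delta R,\delta\Gamma)$ with respect to $b$ in a direction $\Delta$ satisfies
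\[
|\delta R(t)|+|\delta\Gamma(t)-\delta\Gamma(0)\cos\nu t|\lesssim w(t)\|\Delta\|.
\]
\item[(iii)] For fixed $\kappa$ and $b$,
\[
\Gamma(0)=\frac{1+\frac12\F D(\nu)}{\nu\,(\nu-\im\hat\chi(i\nu))}+o(1).
\]
The derivative in any fixed direction converges to the derivative of this fraction.
\end{enumerate}
\end{lemma}

\begin{proof}
The response of $\beta_1$ satisfies $-\im\hat\chi(i\omega)=\frac12\omega\F D_0(\omega)\ge0$ for $\omega\ge0$. Hence, for $b\in\mathcal P$ and $\omega\ge1/2$,
\[
\im p(i\omega)\ge\gamma\big((1-\varepsilon)\omega-1/24\big)\ge\gamma\omega/2 .
\]
Also $|p(i\omega)-(\kappa-\omega^2)|\lesssim\gamma(1+|\omega|)$ for all $\omega$, and $\kappa\ge2/3$. Therefore
\begin{equation}\label{eq:lower}
|p(i\omega)|\gtrsim|\kappa-\omega^2|+\gamma .
\end{equation}
The same bound holds for $(sK,sb)$ with $0\le s\le1$. For $s=0$ there is no zero in $\re\lambda\ge0$, so by the argument principle there is none for $s=1$.

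Let $R^0$ be the response for $K=\chi=0$. The Paley--Wiener theorem \cite[Chapter 2]{GLS} says that if $f\in L^1$ and $1+\hat f\neq0$ on $\re\lambda\ge0$, then $(1+\hat f)^{-1}=1+\hat r$ with $r\in L^1$. Taking $f=K*(R^0)'-\gamma\chi*R^0$ gives $R=R^0+r*R^0$. Together with the equation for $R$, this yields boundedness and integrability. Smooth dependence follows from the Neumann series.

By \eqref{eq:lower} and Plancherel's theorem, $\|R\|_2+\|R'\|_2\lesssim\gamma^{-1/2}$. The reverse bound for $\|R\|_2$ holds because $|p(i\omega)|\lesssim\gamma$ when $|\omega-\nu|\le\gamma$. Next,
\[
R=R^0+R^0*(\gamma\chi*R-K*R'),\qquad\|R^0\|_{L^2(0,t)}\lesssim\gamma^{-1/2}w(t).
\]
Cauchy--Schwarz gives $|R-R^0|\lesssim w$, and the explicit formula for $R^0$ gives the estimate on $R$ in (i). In particular $\|R\|_{L^2(0,t)}\lesssim\gamma^{-1/2}w(t)$. Since $\delta R=\gamma R*R*\delta\chi$, the estimate on $\delta R$ follows.

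By \eqref{eq:lower}, $\F\Gamma$ and its first two derivatives in $b$ are bounded by a multiple of
\[
\mathcal L(\omega)=\frac{\gamma}{(\kappa-\omega^2)^2+\gamma^2}.
\]
Using $|\cos\omega t-\cos\nu t|\le\min\{2,(2\,\big||\omega|-\nu\big|\,|t|)^{1/2}\}$, we find
\begin{equation}\label{eq:lorentz}
\int\mathcal L\,d\omega\lesssim1,\qquad\int\mathcal L(\omega)\,|\cos\omega t-\cos\nu t|\,d\omega\lesssim w(t).
\end{equation}
This proves the remaining parts of (i) and (ii). Finally, substitute $\omega=\nu+\gamma y$ in $\Gamma(0)=\pi^{-1}\int_0^\infty\F\Gamma\,d\omega$. The integrand and its derivatives in $b$ are dominated by a multiple of $(1+y^2)^{-1}$. The limit is
\[
\frac1\pi\int_\R\frac{2+\F D(\nu)}{|-2\nu y+i\nu-\hat\chi(i\nu)|^2}\,dy,
\]
which gives (iii).
\end{proof}

For $b=0$ we call $\mathsf o_\kappa=(R_\kappa,\Gamma_\kappa)$ the \emph{bare} channel. For $\kappa=1$ and general $b$, we write $\mathsf o^b=(R^b,\Gamma^b)$ and call $T(b)=\Gamma^b(0)$ its temperature.

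For $b=\beta_T$, the choice of $Q$ gives $\frac12\F D(1)=3T^2$ and $\int_0^\infty Q\sin2t\sin t\,dt=-6$. Its response is $-T^2D_0'+(T-T^2)Q\sin2t$, so $-\im\hat\chi(i)=9T^2-6T$. The fraction in (iii) is therefore $(1+3T^2)/(1+9T^2-6T)$. With $\dot\beta=\partial_T\beta_T|_{T=1}$, we obtain
\begin{equation}\label{eq:gain}
T(\beta_1)=1+o(1),\qquad T'(\beta_1)\dot\beta=-\tfrac32+o(1).
\end{equation}
This is the gain of one stage of the amplifier.

We will also use the solution formula. If $\dot x=v$ and $dv=(-\gamma v-K*v-\kappa x+\gamma\chi*x+f)\,dt+\sqrt{2\gamma}\,dB$, then
\begin{equation}\label{eq:solution}
x_t=(R'+\gamma R+K*R)(t)\,x_0+R(t)\,v_0+(R*f)(t)+\sqrt{2\gamma}\int_0^tR(t-s)\,dB_s .
\end{equation}
The coefficients of $x_0$ and $v_0$ tend to zero. For $b=0$, the Neumann series around $R^0$ gives $\|R_\kappa\|_1\lesssim1/\gamma$. Hence a bare oscillator with $\kappa=1$, $f=\eta$ and standard Gaussian initial data satisfies
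\begin{equation}\label{eq:bare}
\sup_{t\ge0}|\E x_t^2-1|=o(1).
\end{equation}
Indeed, it differs from the stationary Langevin oscillator $(x^0,v^0)$ by $R_1*(\eta-K*v^0)$, which is $o(1)$ in $L^2(\PP)$.

\subsection{A broadband channel}

\begin{lemma}\label{lem:idler}
There is a finite nonnegative combination $\mathsf u$ of triple products of bare channels, with total weight $\lesssim1$, such that $\|\mathsf u-(-Q',Q)\|=o(1)$.
\end{lemma}

\begin{proof}
Put $\mathcal T(\omega)=(\gamma+\frac12\F J(\omega))/(\gamma+\re\hat K(i\omega))=1+o(1)$. By \eqref{eq:channel},
\begin{equation}\label{eq:ambient}
\omega^2\F\Gamma_\kappa(\omega)=2\,\mathcal T(\omega)\re\big(i\omega\hat R_\kappa(i\omega)\big).
\end{equation}
Let $\mathsf u_i=\int\varphi_i(\kappa)\,\mathsf o_\kappa\,d\kappa$. By Lemma \ref{lem:linear}, its components are uniformly bounded and converge pointwise to $(-Q_i',Q_i)$.

For $\omega>0$, the transform of its response is $\int\varphi_i(\kappa)(\kappa-z)^{-1}d\kappa$ at $z=\omega^2-i\omega(\gamma+\hat K(i\omega))$. Here $\im z<0$ and $z\to\omega^2$. This Cauchy integral extends continuously to the closed lower half-plane and is $O((1+|z|)^{-1})$. So the transform converges pointwise and is $\lesssim(1+\omega^2)^{-1}$. The same holds for the covariance, by \eqref{eq:ambient} for $\omega\ge1/2$ and by \eqref{eq:lower} for $\omega\le1/2$.

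Thus $\mathsf u_i$ converges in $L^2$, and $\mathsf u_1\mathsf u_2\mathsf u_3$ converges to $(-Q',Q)$ in $L^1$. For fixed $\gamma,K,J$, we replace the integrals over $\kappa$ by sufficiently fine Riemann sums.
\end{proof}

\subsection{Kinetic temperature}

The stationary velocity variance of a bare oscillator is
\[
\tau(\kappa)=-\Gamma_\kappa''(0)=\frac1{2\pi}\int\omega^2\F\Gamma_\kappa(\omega)\,d\omega .
\]
The next lemma is the only place where $K\ne J$ and the first moment of $K$ are used.

\begin{lemma}\label{lem:kinetic}
Under Assumption \ref{asmp}, the function $\tau$ is not constant on $I$.
\end{lemma}

\begin{proof}
By a Neumann series, $\mathcal T=1+\F\vartheta$ for an even real function $\vartheta\in L^1(\R)$, and $\vartheta\neq0$ because $K\ne J$. The function $2\re(i\omega\hat R_\kappa)$ is the Fourier transform of $R_\kappa'(|t|)$, and $R'_\kappa(0)=1$. So \eqref{eq:ambient} gives
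\[
\tau(\kappa)=1+\frac1\pi\int\F\vartheta(\omega)\re\big(i\omega\hat R_\kappa(i\omega)\big)\,d\omega .
\]
Suppose that $\tau$ is constant. Differentiating at $\kappa=1$ and using conjugate symmetry, we get
\begin{equation}\label{eq:annihilate}
\int\F\vartheta(\omega)\,i\omega\,\hat R_1(i\omega)^2\,G(i\omega)\,d\omega=0
\end{equation}
whenever $G$ is a polynomial in $\hat R_1$.

We claim that $\hat R_1$ is injective on $\re\lambda\ge0$. If $p(\lambda_1)=p(\lambda_2)$ with $\lambda_1\ne\lambda_2$, then
\[
\lambda_1+\lambda_2+\gamma=-\frac{\hat K(\lambda_1)+\hat K(\lambda_2)}2-\frac{\lambda_1+\lambda_2}2\cdot\frac{\hat K(\lambda_1)-\hat K(\lambda_2)}{\lambda_1-\lambda_2}.
\]
The left side has modulus at least $\max\{\gamma,|\lambda_1+\lambda_2|\}$. The right side has modulus at most $\varepsilon_0(\gamma+|\lambda_1+\lambda_2|)$, a contradiction.

Hence $\hat R_1$ maps the closed half-plane, with $\infty$ added, homeomorphically onto a closed Jordan domain. By Mergelyan's theorem, \eqref{eq:annihilate} extends to every $G$ that is holomorphic in the half-plane and continuous up to the boundary and at $\infty$.

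Take $G=\hat R_1^{-2}(1+\lambda)^{-n-1}$ with $n\ge3$. Then $\int_0^\infty\vartheta(t)\,(t^ne^{-t})'\,dt=0$. So the numbers $\int_0^\infty\vartheta(t)t^ne^{-t}\,dt/n!$ are equal for all $n\ge2$. Their absolute values sum to at most $\|\vartheta\|_1$, so they vanish. The Laplace transform of $t^2\vartheta$ then vanishes to infinite order at $1$, which forces $\vartheta=0$. This is a contradiction.
\end{proof}

\section{Amplification of the kernel mismatch}\label{sec:amp}

In this section we show that a finite nonlinear system can turn any mismatch into a temperature deviation of fixed size. We extend $B$ and $\eta$ to negative times. We allow any filtration for which $B$ is a Brownian motion on $\R_+$ and $\eta$ is measurable at time zero. The constants $M_0,M_1\lesssim1$ are fixed below.

\begin{definition}
A \emph{network} is a potential $\frac12\sum_i\kappa_ix_i^2+\sum_\alpha W_\alpha$ in finitely many variables, with $\kappa_i\in I$ and a distinguished variable called the root. Each $W_\alpha$ is smooth and bounded together with all its derivatives, $\nabla W_\alpha(0)=0$, and $\|\nabla^2W_\alpha\|\le M_1\sqrt\gamma$. Every variable enters at most two of the $W_\alpha$, and the root enters at most one.
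\end{definition}

The Hessian of a network is within $2M_1\sqrt\gamma$ of $\mathrm{diag}(\kappa_i)$, whatever its size.

\begin{definition}
A bounded channel $(R,\Gamma)$ is \emph{realizable} if there is $M<\infty$ with the following property. For each $\delta>0$ there are a network and a stationary process $\xi$, determined by the noises of that network, such that:
\begin{enumerate}
\item[(i)] $\xi$ and $-\xi$ have the same law, $\E\xi_t\xi_0=\Gamma(t)$, and $\E\xi_0^4\le M$;
\item[(ii)] if the network evolves by \eqref{eq:gle} from initial data in $L^4$, with an additional progressively measurable force $|f|\le1$ on its root $x$, then $[x-\xi-R*f]_2\le\delta$.
\end{enumerate}
A bath is \emph{admissible} if it is a finite sum $b=\sum_Ac_A\prod_{i\in A}(R_i,\Gamma_i)$ of nonempty products of realizable channels, with $c_A\ge0$ and
\begin{equation}\label{eq:size}
\sum_Ac_A\Big(\prod_{i\in A}\Gamma_i(0)+\sum_{i\in A}\prod_{l\in A\setminus\{i\}}\Gamma_l(0)\Big)\le M_0 .
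\end{equation}
The index sets $A$ are disjoint, but different indices may carry the same channel.
\end{definition}

Bare channels are realizable by \eqref{eq:solution}. One stage of the amplifier is the smooth map
\[
F(b)=(\mathsf o^b)^2\,\mathsf u,\qquad b\in\mathcal P .
\]
By Lemmas \ref{lem:linear} and \ref{lem:idler}, we can fix $M_0\lesssim1$ so that the left side of \eqref{eq:size} for $F(b)$ is always at most $M_0-1$. Thus $F(b)$ is admissible whenever $\mathsf o^b$ is realizable.

\begin{theorem}[Amplification]\label{thm:amp}
There is $\zeta\in(0,1)$, depending only on $L/m$, such that under Assumption \ref{asmp} with $\varepsilon_0$ small, some admissible bath $b$ satisfies
\[
\|b-\beta_1\|<1/24,\qquad|T(b)-1|\ge\zeta .
\]
\end{theorem}

We first show that $F$ can be iterated within the admissible baths. We then find an expanding cone for $F$ and use Lemma \ref{lem:kinetic} to enter it.

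\subsection{Realization by a finite network}

Fix a smooth odd function $\psi_1$ with $0\le\psi_1'\le1$, equal to the identity on $[-1,1]$ and constant on $[2,\infty)$. For $\ell\ge1$ put $\psi(x)=\ell\psi_1(x/\ell)$. Then $|\psi|\le2\ell$ and $|\psi''|\lesssim1/\ell$.

\begin{lemma}\label{lem:realize}
Let $\varepsilon$ be small, and let $b$ be admissible with $\|b-\beta_1\|<1/24$. Then $\mathsf o^b$ is realizable. For each $\delta\in(0,1)$, the network can be taken in the form
\begin{equation}\label{eq:network}
\tfrac12x^2+U^\circ(y)-\sqrt\gamma\,\psi(x)Z(y),
\end{equation}
with root $x$ and $\ell$ arbitrarily large. Here $U^\circ$ is a sum of networks in disjoint variables, and
\begin{equation}\label{eq:Z}
Z(0)=0,\qquad|Z|\le2\ell,\qquad|\nabla Z|\lesssim1,\qquad\|\nabla^2Z\|\lesssim1/\ell .
\end{equation}
When $f=0$, we also have $[Z]_2\lesssim1$.
\end{lemma}

\begin{proof}
We first choose $\ell$ large, and then an integer $n$ large in terms of $\ell$. Constants $C$ do not depend on $\ell$, $n$, $f$ or the initial data. Constants in $O(\cdot)$ may in addition depend on $\ell$. All anharmonic forces are bounded, so by \eqref{eq:solution} all positions and velocities are bounded in $L^4$ over $t\ge0$.

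\emph{Step 1: the potential.} Let $g(y)=\sum_A\sqrt{c_A}\prod_{i\in A}y_i$, and let $g_\ell$ be obtained by replacing each $y_i$ by $\psi(y_i)$. For each index $i$, take $n$ copies of a network realizing $(R_i,\Gamma_i)$ with accuracy $1/n$. Call their roots $y_i^j$ and their reference processes $\xi_i^j$, where $1\le j\le n$. These reference processes are independent. Let $U^\circ$ be the sum of all these networks, and set
\[
Y=n^{-1/2}\sum_jg_\ell(y^j),\qquad G=n^{-1}\sum_j|\nabla g_\ell(y^j)|^2,\qquad Z=\theta(G)\psi(Y).
\]
Here $0\le\theta\le1$ is a fixed smooth function, equal to $1$ up to $M_0+1$ and to $0$ beyond $M_0+2$.

We have $|\nabla Y|^2=G$, while $\nabla^2Y$, $\nabla G$ and $\nabla^2G$ are $O(n^{-1/2})$. This gives \eqref{eq:Z} for large $n$. The Hessian of $\psi(x)Z$ is then bounded by a constant depending only on $M_0$, which we take as $M_1$. Hence \eqref{eq:network} is a network.

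\emph{Step 2: the force from the bath.} Put $q=\psi(x)$ and $\tilde q=q\,\theta(G)\psi'(Y)$. The new force on $y_i^j$ is
\[
f_i^j=n^{-1/2}\sqrt\gamma\,\tilde q\,\partial_ig_\ell(y^j)+O(n^{-1}).
\]
It is $O(n^{-1/2})$ pathwise, so realizability gives $[y_i^j-\xi_i^j-R_i*f_i^j]_2\le1/n$. In particular $[y^j-\xi^j]_2=O(n^{-1/2})$. Taylor's formula now gives, with error $O(n^{-1})$ in $[\cdot]_2$,
\[
g_\ell(y_t^j)=g_\ell(\xi_t^j)+n^{-1/2}\sqrt\gamma\sum_i\int_0^tR_i(t-s)\,\partial_ig_\ell(\xi_t^j)\,\partial_ig_\ell(\xi_s^j)\,\tilde q_s\,ds .
\]
For fixed $t$ and $s$, the products $\partial_ig_\ell(\xi_t^j)\partial_ig_\ell(\xi_s^j)$ are bounded and i.i.d.\ in $j$. Since $|\tilde q|\le2\ell$ and $R_i\in L^1$, summing over $j$ yields
\begin{equation}\label{eq:Y}
\big[Y-Y^\ell-\sqrt\gamma\,\chi_\ell*\tilde q\big]_2=O(n^{-1/2}),
\end{equation}
where
\[
Y^\ell=n^{-1/2}\sum_jg_\ell(\xi^j),\qquad\chi_\ell(t)=\sum_iR_i(t)\,\E\,\partial_ig_\ell(\xi_t^1)\,\partial_ig_\ell(\xi_0^1).
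\]

Let $Y^\infty=n^{-1/2}\sum_jg(\xi^j)$. This process is stationary and symmetric in law, and its covariance is exactly $D$. By symmetry, the summands of $Y^\ell$ and $Y^\infty$ are centered. The fourth moment bounds on the $\xi_i^j$ and independence give $\E|Y_t^\ell|^4+\E|Y_t^\infty|^4\le C$. They also give
\[
\E|Y_t^\ell-Y_t^\infty|^2\to0,\qquad\|\chi_\ell-\chi\|_1\to0\qquad(\ell\to\infty),
\]
uniformly in $n$.

By \eqref{eq:size}, $\E|\nabla g_\ell(\xi^1_t)|^2\le M_0$, so $\limsup_t\PP(\theta(G_t)\ne1)=O(1/n)$. The process $a=\sqrt\gamma\,\chi_\ell*\tilde q$ satisfies $|a|\le\ell/2$, because $\|\chi_\ell\|_1\lesssim1$ and $\gamma$ is small. Thus \eqref{eq:Y} gives $\limsup_t\PP(|Y_t|>\ell)\le C\ell^{-4}$ for large $n$. Consequently $[q-\tilde q]_2\le C/\ell$ and $[q-\tilde q]_4\le C$.

The bounded difference $Z-\psi(Y^\ell+a)$ tends to zero in $[\cdot]_4$ as $n\to\infty$. Also $\psi(Y^\ell+a)-a$ has modulus at most $|Y^\ell|$, and it equals $Y^\ell$ when $|Y^\ell|\le\ell/2$. We conclude that
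\begin{equation}\label{eq:force}
Z=Y^\infty+\sqrt\gamma\,\chi_\ell*q+r,\qquad[r]_4\le C,
\end{equation}
where $[r]_2$ is arbitrarily small for large $\ell$ and $n$.

\emph{Step 3: a bound independent of the cutoff.} By \eqref{eq:force}, the root satisfies
\[
dv=\big(-\gamma v-x-K*v+\gamma\psi'(x)\,\chi_\ell*q+e\big)dt+\sqrt{2\gamma}\,dB,
\]
where $e=\eta+f+\sqrt\gamma\,\psi'(x)(Y^\infty+r)$ and $[e]_4\le C$. The feedback term is not small compared with the friction, so we use its sign.

Put $D_1(t)=e^{-\gamma t/4}D_0(t)$ for $t\ge0$, and write $\chi_\ell=-D_1'+\chi^\flat$. For small $\gamma$ and large $\ell$ we have $\|\chi^\flat\|_1\le1/12$. Integration by parts gives $-D_1'*q=D_0(0)q-D_1(t)q_0-D_1*\dot q$, where $\dot q=\psi'(x)v$. The function
\[
H=\tfrac12\big(x^2+v^2+\gamma xv-\gamma D_0(0)q^2\big)
\]
lies between $\frac13(x^2+v^2)$ and $\frac23(x^2+v^2)$. It\^o's formula gives
\[
dH\le\big(-\tfrac\gamma2H-\gamma\dot q\,(D_1*\dot q)+\mathcal R\big)dt+\sqrt{2\gamma}\,(v+\tfrac\gamma2x)\,dB,
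\]
with
\[
\mathcal R=\gamma\dot q\,\big(\chi^\flat*q-D_1(t)q_0\big)+\tfrac{\gamma^2}2x\psi'(x)\,\chi_\ell*q+(v+\tfrac\gamma2x)(e-K*v)+\gamma .
\]
Multiply by $e^{\gamma t/2}$ and integrate. The term containing $D_1*\dot q$ can be dropped, because with $u_s=e^{\gamma s/4}\dot q_s$,
\[
\int_0^te^{\gamma s/2}\dot q_s\,(D_1*\dot q)(s)\,ds=\frac12\int_0^t\!\!\int_0^tu_sD_0(s-s')u_{s'}\,ds\,ds'\ge0 .
\]
Let $\mathcal E=[(x^2+v^2)^{1/2}]_4$, which is finite. H\"older's inequality gives
\[
[\mathcal R]_2\le\gamma\big(\tfrac1{12}+o(1)\big)\mathcal E^2+C(1+\mathcal E).
\]
By It\^o's isometry, the stochastic integral contributes at most $C\mathcal E$ to $[H]_2$. Therefore
\[
\tfrac13\mathcal E^2\le[H]_2\le\big(\tfrac16+o(1)\big)\mathcal E^2+C(1+\mathcal E),
\]
and so $\mathcal E\le C$.

\emph{Step 4: removing the cutoff.} We now have $[x-q]_2\le C/\ell$ and $[Z]_4\le C$. H\"older's inequality gives $[(1-\psi'(x))Z]_2\le C/\ell$. By \eqref{eq:force}, the force on the root is
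\[
\sqrt\gamma\,\psi'(x)Z=\sqrt\gamma\,Y^\infty+\gamma\chi*x+r',
\]
with $[r']_2$ arbitrarily small. Define
\[
\xi_t=\int_{-\infty}^tR^b(t-s)\big(\sqrt{2\gamma}\,dB_s+(\eta_s+\sqrt\gamma\,Y_s^\infty)\,ds\big).
\]
This process is stationary and symmetric, has covariance $\Gamma^b$, and satisfies $\E\xi_0^4\le C$. By \eqref{eq:solution}, $[x-\xi-R^b*f]_2\le\|R^b\|_1[r']_2\le\delta$ for large $\ell$ and $n$. Finally, if $f=0$, then $[q]_2\le\sqrt{T(b)}+1$. Since $D(0)\le M_0$, \eqref{eq:force} gives $[Z]_2\lesssim1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:amp}}

\begin{proof}
\emph{Step 1: an expanding cone.} By Lemma \ref{lem:idler}, multiplying $\mathsf u$ by $w(t)$ gives a channel of norm $o(1)$. Hence Lemma \ref{lem:linear} gives, uniformly on $\mathcal P$,
\begin{equation}\label{eq:F}
F(b)=\beta_{T(b)}+o(1),\qquad F'(b)\Delta=\big(T'(b)\Delta\big)\,\partial_T\beta_T|_{T=T(b)}+o(1)\|\Delta\| .
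\end{equation}
Let $\Lambda=T'(\beta_1)$, and let $\mathcal B$ be the open ball of radius $\rho\le1/24$ around $\beta_1$. For $b,b'\in\mathcal B$, put $\Delta=b-b'$ and $\Delta^+=F(b)-F(b')$. By \eqref{eq:F} and Lemma \ref{lem:linear}(ii),
\[
\|\Delta^+-(\Lambda\Delta)\dot\beta\|\lesssim(\rho+o(1))\|\Delta\| .
\]
Consider the open cone $\mathcal K=\{\Delta:\|\Delta\|<\|\dot\beta\|\,|\Lambda\Delta|\}$. Recall from \eqref{eq:gain} that $\Lambda\dot\beta=-\frac32+o(1)$. We can therefore fix $\rho$, depending only on $L/m$, so that for small $\varepsilon$ and $\Delta\in\mathcal K$,
\begin{equation}\label{eq:expand}
|\Lambda\Delta^+|\ge\tfrac43|\Lambda\Delta|,\qquad\|\Delta^+\|<\tfrac43\|\dot\beta\|\,|\Lambda\Delta| .
\end{equation}
In particular $\Delta^+\in\mathcal K$. Fix $\zeta\in(0,1)$ so that $\|\beta_T-\beta_1\|\le\rho/2$ whenever $|T-1|\le\zeta$.

\emph{Step 2: entering the cone.} In this step $\gamma,K,J$ are fixed. We show that a high power of a bare channel acts as a white-noise bath at temperature $\tau(\kappa)$.

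Put $\varrho=\Gamma_\kappa/\Gamma_\kappa(0)$ and $\alpha=\tau(\kappa)/\Gamma_\kappa(0)$. As $t\to0$, we have $R_\kappa(t)\sim t$ and $1-\varrho(t)\sim\alpha t^2/2$. Since the spectral density is positive and integrable, $|\varrho(t)|\le e^{-ct^2}$ on $[0,1]$ and $\sup_{t\ge1}|\varrho(t)|<1$. Consider the following positive multiple of $\mathsf o_\kappa^n$:
\[
(\chi_n,D_n)=\tau(\kappa)\sqrt{2\alpha n/\pi}\;\big(nR_\kappa\varrho^{n-1}/\Gamma_\kappa(0),\ \varrho^n\big).
\]
Its restriction to $|t|\ge1$ is exponentially small in $L^1$. On $|t|\le1$, substitute $t=s/\sqrt n$ and use dominated convergence. As $n\to\infty$,
\begin{equation}\label{eq:white}
\hat\chi_n(0)\to\infty,\qquad\hat\chi_n(i\omega)-\hat\chi_n(0)\to-i\omega,\qquad\F D_n(\omega)\to2\tau(\kappa).
\end{equation}
The last two sequences are bounded by $C(1+|\omega|)$ and $C$, respectively.

By Lemma \ref{lem:kinetic}, choose $\kappa,\kappa'\in I$ with $\tau(\kappa)\ne\tau(\kappa')$. Let $\mathsf s_n$ be the channel above for $\kappa$. For large $n$, we can choose a convex combination $\mathsf s_n'$ of two consecutive channels for $\kappa'$ that has the same value of $\hat\chi(0)$ as $\mathsf s_n$. Their indices tend to infinity with $n$. By \eqref{eq:white}, the difference $(\delta\chi,\delta D)=\mathsf s_n-\mathsf s_n'$ satisfies
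\[
\widehat{\delta\chi}(i\omega)\to0,\qquad\F\delta D(\omega)\to2(\tau(\kappa)-\tau(\kappa')),
\]
with the same dominating bounds.

The bath $b^\circ=F(0)=\mathsf o_1^2\mathsf u$ is admissible and equals $\beta_1+o(1)$. Differentiating \eqref{eq:channel} at $b^\circ$ in the direction $\mathsf s_n-\mathsf s_n'$ gives
\[
\widehat{\delta R}=\gamma\hat R^2\,\widehat{\delta\chi},\qquad\F\delta\Gamma=\gamma|\hat R|^2\F\delta D+2\gamma\re(\hat R\,\widehat{\delta\chi})\,\F\Gamma .
\]
By dominated convergence, $\delta R\to0$ and $\delta\Gamma\to2(\tau(\kappa)-\tau(\kappa'))\Gamma_*$ uniformly in $t$, where $\F\Gamma_*=\gamma|\hat R|^2$. Lemma \ref{lem:linear}(i) and \eqref{eq:lorentz} give $\Gamma_*(0)\asymp1$ and $|\Gamma_*(t)-\Gamma_*(0)\cos t|\lesssim w(t)$. Consequently
\[
\lim_{n\to\infty}F'(b^\circ)(\mathsf s_n-\mathsf s_n')=2(\tau(\kappa)-\tau(\kappa'))\,\Gamma_*(0)\,\big(\dot\beta+o(1)\big).
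\]
The error here is relative. So the limit lies in $\mathcal K$, however small $\tau(\kappa)-\tau(\kappa')$ is.

Fix a large $n$ and then a small $\delta>0$. The baths $b=b^\circ+\delta\mathsf s_n$ and $b'=b^\circ+\delta\mathsf s_n'$ are admissible, lie in $\mathcal B$, and satisfy $F(b)-F(b')\in\mathcal K$.

\emph{Step 3: conclusion.} Suppose that every admissible bath in $\mathcal B$ has temperature within $\zeta$ of $1$. By Lemma \ref{lem:realize} and \eqref{eq:F}, $F$ then maps the admissible baths in $\mathcal B$ to admissible baths in $\mathcal B$. The orbits of $b$ and $b'$ therefore stay in $\mathcal B$. By \eqref{eq:expand}, their difference grows geometrically, which is impossible.
\end{proof}

\section{Error analysis at small friction}\label{sec:small}

We now show that each of the two terms in \eqref{eq:LL} fails at small friction. The first result concerns the forgetting of initial data.

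\begin{theorem}[Bistability]\label{thm:bistable}
For $0<m<L$ there is $\varepsilon_0>0$, depending only on $L/m$ and absolute for $L\ge2m$, such that the following holds under Assumption \ref{asmp}. There are $c,C,t_0>0$ such that for every large $d$ one can find $U_d\in\mathcal C_d(m,L)$, two Gaussian initial laws $\mu_0,\mu_1$ with second moments at most $Cd$, and two sets $A_0,A_1\subset\R^d$ with $\mathrm{dist}(A_0,A_1)\ge c\sqrt d$, for which the solution of \eqref{eq:gle} satisfies
\[
\PP_{\mu_i}\big(X_t\in A_i\text{ for all }t\in[t_0,e^{cd}]\big)\ge1-e^{-cd},\qquad i=0,1 .
\]
\end{theorem}

At time $e^{cd}$, the two laws are at total variation distance at least $1-2e^{-cd}$ and at Wasserstein distance at least $c\sqrt d/2$. If $\int(1+t)^2h(t)\,dt<\infty$ and $J=0$, every nonzero $K$ with $\nnorm K_h$ small enough satisfies Assumption \ref{asmp}. For each such kernel, \eqref{eq:LL} fails already with $\tilde K=K$.

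The second result concerns the kernel error.

\begin{theorem}[Discontinuity in the kernel]\label{thm:jump}
In the setting of Theorem \ref{thm:bistable}, let $J=0$. Let $X^{s,d}$ solve \eqref{eq:gle} with potential $U_d$, kernel $sK$ and initial law $\mu_1$. There are $c>0$, $s_*\in[0,1]$ and sequences $d_n\to\infty$ and $s_n\to s_*$ such that
\[
\sup_{t\ge0}W_1\big(\Law(X_t^{s_n,d_n}),\Law(X_t^{s_*,d_n})\big)\ge c\sqrt{d_n}.
\]
\end{theorem}

For comparison, \eqref{eq:LL} would bound the left side by $C|s_n-s_*|\sqrt{d_n}$. Both proofs use the following concentration estimate.

\begin{lemma}\label{lem:conc}
Let $Y^1,Y^2,\dots$ be independent copies of a real process $Y$ with absolutely continuous paths. Suppose that $\sup_t\E(e^{a|Y_t|}+|\dot Y_t|^2)<\infty$ for some $a>0$. For each $\delta>0$ there is $c>0$ such that, for large $N$,
\[
\PP\Big(\sup_{t\le e^{cN}}\Big|\frac1N\sum_{j=1}^NY_t^j-\E Y_t\Big|>\delta\Big)\le e^{-cN}.
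\]
\end{lemma}

\begin{proof}
At a fixed time, Bernstein's inequality bounds the probability of a deviation $\delta/2$ by $2e^{-c'N}$. Take $c=c'/6$ and a grid of mesh $e^{-3cN}$, which has at most $2e^{4cN}$ points. By Chebyshev's inequality and the bound on $\dot Y$, the centered average oscillates by more than $\delta/2$ in a given cell with probability at most $Ce^{-6cN}$. A union bound gives a total of $Ce^{-2cN}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bistable}}

We take $N$ copies of the amplifier and connect its last stage only when the empirical temperature of the roots differs from $1$. Auxiliary oscillators, called timers, keep the connection on while the amplifier settles.

\begin{proof}
\emph{Step 1: one block.} Take $b$ from Theorem \ref{thm:amp}, and realize $\mathsf o^b$ by \eqref{eq:network} with $\delta$ small and $\ell$ large. For standard Gaussian initial data and $f=0$, there are $t_0<\infty$ and $M_2\lesssim1$ such that
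\begin{equation}\label{eq:on}
|\E\psi(x_t)^2-1|\ge\tfrac9{10}\zeta,\qquad\E\big(\psi(x_t)^2+Z_t^2\big)\le M_2\qquad(t\ge t_0).
\end{equation}
By \eqref{eq:bare}, we may also assume that the bare oscillator $x^0$ with $\kappa=1$ and standard Gaussian initial data satisfies
\begin{equation}\label{eq:off}
|\E\psi(x_t^0)^2-1|\le\zeta/10\qquad(t\ge0),
\end{equation}
for every kernel $sK$ with $0\le s\le1$.

Let $S_\kappa(t)$ be the noiseless bare solution with position $1$ and velocity $0$ at time zero. For fixed $t$, it is an entire function of $\kappa$ that equals $1$ at $\kappa=0$, so it does not vanish identically on $I$. By compactness there are $\kappa_1,\dots,\kappa_k\in I$ with $\sum_iS_{\kappa_i}(t)^2>0$ on $[0,t_0]$. Add timers $u\in\R^k$ with these stiffnesses.

Let $\phi(u)=\phi_0(|u|/\ell')$, where $0\le\phi_0\le1$ is smooth, vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. The number $\ell'\ge\ell^2$ is chosen in Step 2.

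\emph{Step 2: the potential.} Take $N$ blocks $(x_j,y_j,u_j)$. Write $q_j=\psi(x_j)$ and $z_j=Z(y_j)$, and put
\[
a_1=|q|^2/N,\qquad a_2=|z|^2/N,\qquad a_3=N^{-1}\sum_j\phi(u_j).
\]
Choose $\Theta_0\in C_c^\infty(\R^2)$ that vanishes when $|a_1-1|\le\zeta/3$, and equals $1$ when $|a_1-1|\ge2\zeta/3$ and $|a_1|+|a_2|\le M_2+1$. Choose a smooth $\Theta_1$ that vanishes up to $1/3$ and equals $1$ beyond $2/3$. Define
\begin{align*}
\mathcal W&=\Theta_1(a_3)\,q\cdot z+\big(1-\Theta_1(a_3)\big)\,\Theta_0(a_1,a_2)\,q\cdot z,\\
U&=\sum_j\Big(\tfrac12x_j^2+U^\circ(y_j)+\tfrac12\sum_i\kappa_iu_{j,i}^2\Big)-\sqrt\gamma\,\mathcal W .
\end{align*}

As functions of $(q,z)$, both $q\cdot z$ and $\Theta_0\,q\cdot z$ have Hessian $\lesssim1$, by scaling and the compact support of $\Theta_0$. Their partial derivatives in $q_j$ and $z_j$ are $\lesssim|q_j|+|z_j|\lesssim\ell$. By \eqref{eq:Z}, in the original variables their values, gradients and Hessians are $\lesssim\ell^2N$, $\lesssim\ell\sqrt N$ and $\lesssim1$. The gradient and Hessian of $\Theta_1(a_3)$ are $\lesssim1/(\ell'\sqrt N)$ and $\lesssim1/(\ell'^2N)$.

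Hence $\|\nabla^2\mathcal W\|\lesssim1$, and $\nabla^2U$ differs by $\lesssim\sqrt\gamma$ from a diagonal matrix with entries in $I$. For small $\varepsilon_0$, this shows that $U\in\mathcal C_d(m,L)$. The size of a block does not depend on $N$, so adding a bounded number of decoupled harmonic coordinates covers every large $d$.

Let $\mu_0$ be the standard Gaussian law. Let $\mu_1$ be its translate in which every timer position is shifted by a number $P$, chosen in Step 3.

The coupling force on each timer is $\lesssim\ell^2/\ell'\le1$. By \eqref{eq:solution}, for any kernel $sK$, each timer is the sum of the decaying term $PS_{\kappa_i}(t)$ and a process whose $L^2$ norm is bounded independently of $t,s,N,\ell',P$. Under $\mu_0$ the decaying term is absent. Since $\phi(u)\le|u|^2/\ell'^2$, we can fix $\ell'$ so that
\begin{equation}\label{eq:timer}
\E\phi(u_j(t))\le1/10
\end{equation}
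holds for all $t$ under $\mu_0$, and for all large $t$, uniformly in $N$, under $\mu_1$. This also holds for decoupled timers.

\emph{Step 3: the two phases.} Start from $\mu_0$ and run the system with $\mathcal W$ replaced by $0$. Its blocks are i.i.d. By \eqref{eq:off}, \eqref{eq:timer} and Lemma \ref{lem:conc}, with probability at least $1-e^{-cN}$ it stays until time $e^{cN}$ in the open set
\[
\{|a_1-1|<\zeta/3,\ a_3<1/3\}.
\]
There $\mathcal W=0$, so by pathwise uniqueness it coincides with the true system.

Next start from $\mu_1$ and replace $\mathcal W$ by $q\cdot z$. The blocks are now independent copies of \eqref{eq:network}, with decoupled timers. Choose $P$ so large that $\E\phi(u_j(t))\ge9/10$ on $[0,t_0]$. By \eqref{eq:on} and Lemma \ref{lem:conc}, with probability at least $1-e^{-cN}$,
\[
a_3>2/3\ \text{ on }[0,t_0],\qquad|a_1-1|>2\zeta/3\ \text{ and }\ a_1+a_2<M_2+1\ \text{ on }[t_0,e^{cN}].
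\]
On each of these open sets $\mathcal W=q\cdot z$, so this process also coincides with the true system.

Take $A_0=\{|a_1-1|\le\zeta/3\}$ and $A_1=\{|a_1-1|\ge2\zeta/3\}$. The function $a_1$ is $4\ell N^{-1/2}$-Lipschitz, so these sets are at distance at least $c\sqrt N$. Decreasing $c$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:jump}}

We use the following known result; see \cite[Theorem 14 and the proof of Theorem 2]{GM}, which builds on \cite{Vil}. If $K=J=0$ and $U\in\mathcal C_d(m,L)$, the relative entropy with respect to the Gibbs law $\pi$ satisfies
\[
\mathcal H(\Law\Xi_t\,|\,\pi)\le Ce^{-ct}\,\mathcal H(\Law\Xi_0\,|\,\pi),
\]
where $c$ and $C$ depend only on $m,L,\gamma$. The log-Sobolev inequality gives $\mathcal H(\mu_i|\pi)\le CN$. By Talagrand's inequality, without memory,
\begin{equation}\label{eq:hypo}
W_2\big(\Law_{\mu_0}(X_t),\Law_{\mu_1}(X_t)\big)\le Ce^{-ct}\sqrt N .
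\end{equation}

\begin{proof}
Put $m_N(s,t)=\E|a_1(X_t^{s,d})-1|$. We claim that for each integer $n$ and all large $N$, there are neighbors $s,s'$ in $\{0,1/n,\dots,1\}$ and a time $t$ such that
\begin{equation}\label{eq:claim}
|m_N(s,t)-m_N(s',t)|>\zeta/10 .
\end{equation}
Suppose that this fails for infinitely many $N$, and take all limits along those values. Call $s$ \emph{quiet} if
\[
\limsup_{t\to\infty}\limsup_{N\to\infty}m_N(s,t)\le\zeta/10 .
\]

The value $s=0$ is quiet. Indeed, the argument for $\mu_0$ in Step 3 above applies with kernel $0$. It gives $\limsup_N\E_{\mu_0}|a_1(X_t)-1|\le\zeta/10$ for each $t$. By \eqref{eq:hypo} and the Lipschitz bound on $a_1$, replacing $\mu_0$ by $\mu_1$ changes this by at most $Ce^{-ct}$.

Now let $s$ be quiet and let $s'$ be a neighbor. By the failure of \eqref{eq:claim} and by \eqref{eq:timer}, there is $t_1$ such that, for the kernel $s'K$ and every $t\ge t_1$,
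\[
\limsup_N\E|a_1-1|\le\zeta/4,\qquad\E a_3\le1/10 .
\]
For fixed $t$, Gr\"onwall's inequality shows that $X_t$ is Lipschitz in the initial data and in Cameron--Martin shifts of $B$, uniformly in $N$. The functions $a_1$ and $a_3$ are $CN^{-1/2}$-Lipschitz. By the Gaussian Poincar\'e inequality, their variances at time $t$ tend to zero.

Thus, at each time $t\ge t_1$, the coupling force on the roots vanishes with probability tending to one. At all times it is bounded by $C$ on each root. Let $x_j^0$ be the bare oscillator with the same kernel, noise and initial data as $x_j$, and let $R_1$ be its response. By \eqref{eq:solution} and dominated convergence,
\[
\limsup_N\E|x_j(t)-x_j^0(t)|\le C\int_0^{t_1}|R_1(t-r)|\,dr\longrightarrow0\qquad(t\to\infty).
\]
The blocks are exchangeable, and the $x_j^0$ are i.i.d.\ and satisfy \eqref{eq:off}. So $s'$ is quiet.

By induction $s=1$ is quiet, which contradicts Theorem \ref{thm:bistable}. This proves \eqref{eq:claim}.

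By the Lipschitz bound on $a_1$, the two laws in \eqref{eq:claim} are at $W_1$ distance at least $\zeta\sqrt N/(40\ell)$. Let $n\to\infty$, with $N\ge n$ sufficiently large, and pass to a subsequence along which $s$ and $s'$ converge to a common limit $s_*$. By the triangle inequality, one of the two laws is at distance at least $\zeta\sqrt N/(80\ell)$ from the law for $s_*$. Call the corresponding parameter $s_n$.
\end{proof}

\section{The sharp friction threshold}\label{sec:threshold}

We return to \eqref{eq:matrix} and drop the normalizations of Section \ref{sec:prelim}. Put $\|K\|_*=\sup_t\int_0^t\|K(t,s)\|\,ds$, so that $\|K\|_*\le\|h\|_1^{1/2}\nnorm K_h$.

\begin{theorem}\label{thm:threshold}
Let $0<m<L$ and $\gamma>0$.
\begin{enumerate}
\item[(i)] Suppose that $\gamma>\sqrt L-\sqrt m$. There are $\varepsilon_1,C>0$, depending only on $m,L,\gamma$, such that for all $d$, $\sigma$, $U\in\mathcal C_d(m,L)$ and $\|K\|_*,\|\tilde K\|_*\le\varepsilon_1$, synchronized solutions satisfy
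\[
\sup_t\E|\Xi_t-\tilde\Xi_t|^2\le C\,\E|\Xi_0-\tilde\Xi_0|^2+C\|K-\tilde K\|_*^2\big(\E|\Xi_0|^2+\Tr\sigma\sigma^\top\big).
\]
If $K=\tilde K$ is translation invariant, then $|\Xi_t-\tilde\Xi_t|\le g(t)|\Xi_0-\tilde\Xi_0|$, where $g(t)\to0$ depends only on $m,L,\gamma$ and the function $\|K(\cdot)\|$.
\item[(ii)] Suppose that $\gamma<\sqrt L-\sqrt m$, and let $h$ be any positive continuous weight. There are a compactly supported, translation-invariant $2\times2$ kernel $K_0$, with $\nnorm{K_0}_h$ arbitrarily small, and an invertible diagonal matrix $\sigma_0$, with the following property. For $K=K_0\otimes\mathrm{Id}_N$ and $\sigma=\sigma_0\otimes\mathrm{Id}_N$, the conclusion of Theorem \ref{thm:bistable} holds for \eqref{eq:matrix} in every large dimension $d=2N$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $\bar\kappa=(L+m)/2$, $r=(L-m)/2$ and $a=\min\{\gamma^2/4,\bar\kappa/2\}$. The condition on $\gamma$ gives $r^2<4a(\bar\kappa-a)$. Choose $b\in(0,\gamma/2]$ with $b(\gamma-b)=a$.

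Consider $\dot x=v$ and $\dot v=-\gamma v-\bar\kappa x-e+f$, where $|e|\le r|x|$. With $u=v+bx$ and $H=|u|^2+(\bar\kappa-a)|x|^2$,
\[
\tfrac12\dot H=-(\gamma-b)|u|^2-b(\bar\kappa-a)|x|^2+u\cdot(f-e)\le-cH+C|f|^2 .
\]
Apply this to $\Xi$, with $f$ the memory term and the It\^o correction $\Tr\sigma\sigma^\top$. Since $\E|f_t|^2\le\|K\|_*^2\sup_{s\le t}\E|V_s|^2$, for small $\varepsilon_1$ we obtain
\[
\sup_t\E|\Xi_t|^2\le C\big(\E|\Xi_0|^2+\Tr\sigma\sigma^\top\big).
\]
Apply it next to $\Xi-\tilde\Xi$, for which
\[
\E|f_t|^2\le2\varepsilon_1^2\sup_{s\le t}\E|V_s-\tilde V_s|^2+2\|K-\tilde K\|_*^2\sup_s\E|V_s|^2 .
\]
Absorbing the first term proves the error bound.

If $K=\tilde K$ is translation invariant, then $y=|\Xi-\tilde\Xi|$ satisfies $y\le Ce^{-ct}y_0+k*y$, where $k=Ce^{-c\,\cdot}*\|K(\cdot)\|$. For small $\varepsilon_1$ we have $\|k\|_1<1$, and the Neumann series gives $g$.

(ii) Write $X=(y,x)\in\R^N\times\R^N$ and take
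\[
U=\tfrac m2|y|^2+N\Phi(|x|/\sqrt N),\qquad\sigma_0=\mathrm{diag}(1,\delta).
\]
Let $\omega=(mL)^{1/4}$ and $k(t)=\cos(\omega t)\mathbf 1_{[0,T]}(t)$. The only nonzero entry of $K_0$ is $\delta k$, through which the velocity of $y$ acts on $x$.

If $\Phi'(r)=\kappa r$, the pairs $(y_j,x_j)$ are independent linear systems. The stationary variance of $x_j$ is
\[
r(\kappa)^2=\frac{\delta^2}{2\pi}\int\frac{1+|\hat k(i\nu)|^2S(\nu)}{(\kappa-\nu^2)^2+\gamma^2\nu^2}\,d\nu,\qquad S(\nu)=\frac{\nu^2}{(m-\nu^2)^2+\gamma^2\nu^2}.
\]
As $T\to\infty$, the measure $T^{-1}|\hat k(i\nu)|^2d\nu$ concentrates at $\pm\omega$. So $r(\kappa)/(\delta\sqrt T)$ converges to a fixed positive multiple of
\[
\bar r(\kappa)=\big((\kappa-\omega^2)^2+\gamma^2\omega^2\big)^{-1/2}.
\]
This function is increasing for $\kappa<\omega^2$, and
\[
\frac{d(\kappa\bar r)}{d\bar r}\Big|_{\kappa=m}=\omega^2+\frac{\gamma^2\omega^2}{\omega^2-m}\in(m,L).
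\]
The upper bound holds because $(\omega^2-m)(L-\omega^2)=\omega^2(\sqrt L-\sqrt m)^2>\gamma^2\omega^2$.

We can therefore fix $m<\kappa_0<\kappa_1$ near $m$, and then a large $T$, so that $r_i=r(\kappa_i)$ satisfy
\[
r_0<r_1,\qquad m<\frac{\kappa_1r_1-\kappa_0r_0}{r_1-r_0}<L .
\]
These conditions do not involve $\delta$, which we now take as small as required. By linear interpolation and mollification, there are $\rho\in(0,(r_1-r_0)/3)$ and a smooth $\Phi$ with $m\le\Phi''\le L$ such that
\[
\Phi'(r)=\kappa_0r\ \text{ for }r\le r_0+\rho,\qquad\Phi'(r)=\kappa_1r\ \text{ for }r\ge r_1-\rho .
\]
The Hessian in $x$ has eigenvalues $\Phi''(r)$ and $\Phi'(r)/r$, so $U\in\mathcal C_{2N}(m,L)$.

Start the linear system with $\kappa=\kappa_0$ at the origin, a degenerate Gaussian law. The variance of $x_j(t)$ is the integral over $[0,t]$ of squared impulse responses, so it increases to $r_0^2$.

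For $\kappa=\kappa_1$, start $(y,\dot y)$ at zero, and give $(x,\dot x)$ independent centered Gaussian coordinates of large variance. The contribution of the noise to the variance of $x_j(t)$ increases to $r_1^2$. The contribution of the initial data is positive at every time, since the flow of a damped oscillator is invertible. For a sufficiently large initial variance, the total is therefore at least $(r_1-\rho/2)^2$ for all $t$.

Apply Lemma \ref{lem:conc} to the processes $x_j^2$. With probability at least $1-e^{-cN}$, until time $e^{cN}$, the two linear systems stay in
\[
A_0=\{|x|<(r_0+\rho)\sqrt N\}\quad\text{and}\quad A_1=\{|x|>(r_1-\rho)\sqrt N\},
\]
respectively. On these sets they solve \eqref{eq:matrix}, and pathwise uniqueness completes the proof.
\end{proof}

\section{Conclusion}

A friction condition is necessary for a dimension-free error analysis of GLEs whose memory and noise are not matched. At small friction, every small mismatch can be amplified inside a strongly convex potential until it produces bistability. For white noise, the predicted law can then jump under arbitrarily small changes of the kernel. The dimension-free convergence of underdamped Langevin dynamics thus depends on exact fluctuation-dissipation balance. A dimension-free theory for learned underdamped models must either preserve that balance or assume more about the potential than bounds on its Hessian.

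Several questions remain. For scalar kernels and isotropic noise, we have located the threshold only between $\varepsilon_0\sqrt L$ and $\sqrt L-\sqrt m$. The borderline friction in Theorem \ref{thm:threshold} is not treated. It would also be useful to know the smallest dimension in which a mismatch of a given size can be amplified, and whether locality of the interactions prevents the amplification.

\begin{thebibliography}{99}
\bibitem{BR} N. Bou-Rabee. Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics. arXiv:2608.25279.
\bibitem{CCSW} D. Y. Cao, A. Y. Chen, K. Sridharan and Y. Wu. On the robustness of Langevin dynamics to score function error. arXiv:2603.11319.
\bibitem{CLW} Y. Cao, J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. \emph{Arch. Ration. Mech. Anal.} 247 (2023).
\bibitem{Cor} L. A. Correa. Multi-stage quantum absorption heat pumps. arXiv:1401.4011.
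\bibitem{EZ} J.-P. Eckmann and E. Zabey. Strange heat flux in (an)harmonic networks. arXiv:nlin/0305006.
\bibitem{FM} A. Fukuma and M. Matsubara. Jump resonance criteria of nonlinear control systems. \emph{IEEE Trans. Automat. Control} 11 (1966).
\bibitem{GLS} G. Gripenberg, S.-O. Londen and O. Staffans. \emph{Volterra Integral and Functional Equations}. Cambridge University Press, 1990.
\bibitem{GM} A. Guillin and P. Monmarch\'e. Uniform long-time and propagation of chaos estimates for mean field kinetic particles in non-convex landscapes. arXiv:2003.00735.
\bibitem{HKMR} X. Huang, E. Kopfer, P. Monmarch\'e and P. Ren. Uniform hypercontractivity and log-Sobolev inequality and applications for non-equilibrium kinetic system. arXiv:2507.02518.
\bibitem{IOS} A. Iacobucci, S. Olla and G. Stoltz. Convergence rates for nonequilibrium Langevin dynamics. arXiv:1702.03685.
\bibitem{LL} Q. Lang and J. Lu. Error analysis of generalized Langevin equations with approximated memory kernels. arXiv:2512.10256.
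\bibitem{LL2} Q. Lang and J. Lu. Learning memory kernels in generalized Langevin equations. \emph{SIAM J. Math. Data Sci.} 8 (2026), 141--166.
\bibitem{LRP} L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.} 26 (2016).
\bibitem{Mak} N. Makri. The linear response approximation and its lowest order corrections: an influence functional approach. \emph{J. Phys. Chem. B} 103 (1999).
\bibitem{Mon} P. Monmarch\'e. Almost sure contraction for diffusions on $\R^d$. Application to generalised Langevin diffusions. arXiv:2009.10828.
\bibitem{Mon2} P. Monmarch\'e. $L^2$ geometric ergodicity for the kinetic Langevin process with non-equilibrium steady states. arXiv:2501.18004.
\bibitem{NDRS} S. Nimmrichter, J. Dai, A. Roulet and V. Scarani. Quantum and classical dynamics of a three-mode absorption refrigerator. arXiv:1709.08353.
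\bibitem{OP} M. Ottobre and G. A. Pavliotis. Asymptotic analysis for the generalized Langevin equation. arXiv:1003.4203.
\bibitem{Vil} C. Villani. Hypocoercivity. \emph{Mem. Amer. Math. Soc.} 202 (2009).
\bibitem{Zam} G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Parts I and II. \emph{IEEE Trans. Automat. Control} 11 (1966).
\bibitem{Zwa} R. Zwanzig. Nonlinear generalized Langevin equations. \emph{J. Stat. Phys.} 9 (1973).
\end{thebibliography}

\end{document}
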